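# Exact Sparsity–Privacy Trade-offs with Colluding Workers: Value-Hiding Shares and One-Sided Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies secret sharing with sparse shares, a tool for multiplying sparse private matrices on untrusted and straggling workers. Egger, Xhemrishi, Wachter-Zeh and Bitar optimize such shares for threshold $t=2$, no collusion, and i.i.d. entries with uniform non-zero values. We obtain two exact trade-offs for every threshold $t$, every number $z<t$ of colluding workers, $n\ge t$ shares, and every field of size $q>n$. First, we determine the minimum mutual information leakage of polynomial encoders that perfectly hide the non-zero values, for i.i.d. zero positions and arbitrarily distributed values. The optimal encoder leaks no more on correlated inputs. Second, we determine the best one-sided differential privacy level among all linearly decodable encoders whose shares have the size of polynomial shares. Here, the shares must be sparse for every sparse input and are allowed at least as many non-zero entries as the input. For $t=z+1$, this optimum depends on neither $n$ nor $z$. For polynomial encoders with $t=z+1$ that may leak values, we bound the minimum mutual information but do not determine it exactly.

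## I. Introduction

We study a main node that wants the product of two sparse private matrices and delegates the work to $n$ workers. Some workers may straggle, and up to $z$ of them may pool what they receive. Polynomial secret sharing [1], [2] handles both difficulties, see, e.g., [3]. Its uniform padding, however, makes every task dense, so the savings of sparse coded computing [4] are lost.

Sparse shares with relaxed privacy were introduced in [5], [6] for two shares. In [7], sparse noise is added to low-weight codes to trade privacy for computing time. The work closest to ours is that of Egger et al. [8] and its extended version [9]. For shares $\mathbf A+\alpha_i\mathbf R$, Theorem 1 of [8] finds the distribution of $\mathbf R$, within a two-parameter family, that minimizes mutual information at a given sparsity. The input is assumed to have i.i.d. entries with uniform non-zero values, and any two workers together can recover it. Thresholds $t\ge3$ with $1\le z\le t-1$ colluding workers are left open in [8], and [9, Remark 1] notes that the operational meaning of a non-zero leakage is unclear.

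A worst-case alternative to mutual information is one-sided differential privacy [10], which protects only the values declared sensitive. For us, these are the non-zero ones. Local versions appear in [11], [12], and [12] shows that Mangat's randomized response [13] is optimal for releasing one bit. Differentially private sharing of real vectors is studied in [14]. These works do not address the sparsity of shares.

In this work, we allow all parameters $q>n\ge t>z\ge1$. Theorem 1 gives the exact minimum mutual information of polynomial encoders that reveal nothing beyond the zero pattern of the input, when that pattern is i.i.d. Theorem 2 gives the exact optimum for one-sided differential privacy. Its converse covers every encoder with linear reconstruction and the same share size, whether polynomial or not and whether it hides values or not. For $t=z+1$, input sparsity $s$ and share sparsity $s_d\in(1/q,s]$, the optimal level $\varepsilon^\star$ is given by

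$$e^{-\varepsilon^\star}=1-\frac{qs_d-1}{(q-1)s}.$$

In [8], adding shares increases the leakage. Under the worst-case measure, neither additional shares nor additional colluders affect the optimal privacy level. Corollary 1 extends this converse to all multiplication protocols with independent encoders, input-sized tasks, a linear decoder, and the smallest possible recovery threshold.

## II. Preliminaries

*Notation:* Matrices are bold, $[n]=\{1,\dots,n\}$, and $\|\mathbf A\|_0$ is the number of non-zero entries of $\mathbf A$. Logarithms are natural, and $H_b$ is the binary entropy function. We fix $q>n\ge t>z\ge1$, set $\kappa=t-z$, and fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q^*$. Note that $q\ge3$.

*System Model:* The input $\mathbf A$ consists of $\kappa$ blocks $\mathbf A_1,\dots,\mathbf A_\kappa$, each with $N$ entries from $\mathbb F_q$. The entries at position $j\in[N]$ of the blocks form the *symbol* $a_j\in\mathbb F_q^\kappa$. For $t=z+1$, symbols are simply entries. In that case, the *standard input* of sparsity $s$ is the model of [8]: independent entries that are zero with probability $s$ and otherwise uniform on $\mathbb F_q^*$.

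An *encoder* is a randomized map, defined on all inputs, that outputs shares $\mathbf F_1,\dots,\mathbf F_n$ with $N$ entries each. The *sparsity* of a share is its expected fraction of zero entries. An encoder is *linearly decodable* if, for each set of $t$ shares, a fixed linear map recovers every input from these shares with probability one. It is *polynomial* if $\mathbf F_i=\mathbf f(\alpha_i)$, where

$$\mathbf f(x)=\sum_{k=1}^{\kappa}\mathbf A_kx^{k-1}+\sum_{k=1}^{z}\mathbf R_kx^{\kappa+k-1} \tag{1}$$

and $(\mathbf R_1,\dots,\mathbf R_z)$ has an arbitrary distribution given $\mathbf A$. Polynomial encoders are linearly decodable by interpolation.

To compute $\mathbf{AB}$, the main node encodes the column blocks of $\mathbf A$ into $\mathbf f$, and the row blocks of $\mathbf B$, in reverse order, into $\mathbf g$. Worker $i$ returns $\mathbf f(\alpha_i)\mathbf g(\alpha_i)$. The coefficient of $x^{\kappa-1}$ in $\mathbf f\mathbf g$ is $\mathbf{AB}$, so for $n\ge2t-1$ any $2t-1$ answers suffice [3], [15]. Both inputs are encoded in the same way, so we discuss only $\mathbf A$.

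*Privacy Measures:* A *coalition* is a set $\mathcal Z\subset[n]$ of size $z$. Its *view* is $\mathbf F_{\mathcal Z}=(\mathbf F_i)_{i\in\mathcal Z}$. For a random input, the *leakage* is $\max_{\mathcal Z}I(\mathbf A;\mathbf F_{\mathcal Z})/N$. We also use two notions that involve no input distribution.

**Definition 1.** An encoder is *value-hiding* if, for every coalition, the distribution of the view given $\mathbf A$ depends only on which entries of $\mathbf A$ are zero.

**Definition 2** (One-sided privacy, after [10]). An encoder is *$\varepsilon$-private*, for $0\le\varepsilon<\infty$, if

$$\Pr(\mathbf F_{\mathcal Z}=y\mid\mathbf A)\le e^{\varepsilon}\Pr(\mathbf F_{\mathcal Z}=y\mid\mathbf A') \tag{2}$$

for all $\mathcal Z$ and $y$, whenever $\mathbf A'$ is obtained from $\mathbf A$ by setting one entry to zero.

Thus, for a coalition that knows all other entries, no view multiplies the odds that an entry is non-zero by more than $e^\varepsilon$.

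*Pads:* Let $f_j\in\mathbb F_q[x]$ be position $j$ of (1). Its *pad* is the contribution of the second sum. Pads lie in the space

$$\mathcal C=\{x^\kappa r(x):\deg r<z\}.$$

Evaluation at the points of any coalition is a bijection $\mathcal C\to\mathbb F_q^z$. We write $f^{\mathcal Z}$ for the unique element of $\mathcal C$ that agrees with $f$ at these points. The view is then equivalent to $(f_j^{\mathcal Z})_{j\in[N]}$. If the pad of $f_j$ is uniform, then $f_j^{\mathcal Z}$ is uniform on $\mathcal C$ and each $f_j(\alpha_i)$ is uniform on $\mathbb F_q$, whatever the symbol is.

Let $\mathrm{wt}(f)=|\{i:f(\alpha_i)\ne0\}|$. Exactly $q^{\max\{0,z-n+k\}}$ pads vanish at all evaluation points outside a given set of $k$ of them. By inclusion–exclusion, the number of pads with a given support depends only on the size of that support, and the number of pads of weight $w$ is

$$b_w=\binom nw\sum_{k=0}^w(-1)^{w-k}\binom wk q^{\max\{0,z-n+k\}}.$$

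This is the classical weight distribution of an MDS code.

## III. Motivating Example

Take the standard input with $q=5081$, $n=3$, $t=2$, $s=0.95$ and $s_d=0.9$. Suppose that worker $i$ in the optimal scheme of [8] sees an entry $y\neq0$. Solving the equations of [8, Theorem 1] gives the following approximate likelihoods.

| Input entry $a$ | Probability of seeing $y$ |
|---|---|
| $a=y/(1-\alpha_i/\alpha_{i'})$ for some $i'\ne i$ | $8.62\cdot10^{-3}$ |
| any other $a\neq0$ | $1.92\cdot10^{-4}$ |
| $a=0$ | $1.045\cdot10^{-5}$ |

The worker can name two values that are each about $45$ times as likely as any other non-zero value. Their odds against zero have grown by a factor of about $825$.

Now let the main node choose a zero pad with probability $p\approx0.947$ when the entry is zero, and a uniform pad in all other cases. The sparsity is again $0.9$. All non-zero values are now indistinguishable, and the factor $825$ drops to $1/(1-p)\approx19$. The leakage relative to the input entropy grows only from about $0.205$ to at most $0.207$. The same rule with pads of higher degree keeps the sparsity and the factor $19$ against $z$ colluding workers.

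This raises two questions. *Which pads leak the least when values must stay hidden from $z$ workers? Can any linearly decodable encoder improve on the factor $19$?* We answer the first with an explicit distribution and the second in the negative.

## IV. Sparse Secret Sharing against Colluding Workers

The starting point is that hiding values determines the distribution of the pad at every non-zero symbol.

**Lemma 1.** *For a value-hiding polynomial encoder and any fixed input with $a_j\ne0$, the pad of $f_j$ is uniform on $\mathcal C$.*

The proof is in Appendix A. The lemma leaves only the pads of zero symbols to be designed.

**Construction 1.** Let $P$ be a distribution on $\mathcal C$ such that $P(h)$ depends only on $\mathrm{wt}(h)$. Independently for each position $j$, draw the pad uniformly from $\mathcal C$ if $a_j\ne0$, and from $P$ if $a_j=0$.

**Lemma 2.** *Construction 1 is value-hiding. If the expected fraction of zero symbols is $s$, then each share has sparsity*

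$$\frac{1-s}{q}+s\Big(1-\frac{\mathbb E_P[\mathrm{wt}(h)]}{n}\Big).$$

*Proof.* Given $\mathbf A$, the $f_j^{\mathcal Z}$ are independent. Each is uniform if $a_j\ne0$ and has distribution $P$ otherwise, so values are hidden. The number of pads with a given support depends only on its size. Hence $\Pr_P(h(\alpha_i)\neq0)$ is the same for all $i$, and it equals $\mathbb E_P[\mathrm{wt}(h)]/n$. ∎

To state the optimal choice of $P$ for mutual information, let $\mu=n\big(s+\frac{1-s}{q}-s_d\big)$ and

$$\Phi(u,v)=su+\mu v-\frac{1-s}{q^z}\sum_{w=0}^n b_w\log\big(1-e^{-u-vw}\big).$$

**Theorem 1** (Mutual information). *Let $0<s<1$ and $\frac1q<s_d<s+\frac{1-s}q$. The equations*

$$\sum_{w=0}^n\frac{b_w}{e^{u+vw}-1}=\frac{sq^z}{1-s},\qquad \sum_{w=0}^n\frac{w\,b_w}{e^{u+vw}-1}=\frac{\mu q^z}{1-s} \tag{3}$$

*have a unique solution with $u,v>0$. For this solution, put $L^\star=H_b(s)-\Phi(u,v)$ and*

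$$P(h)=\frac{1-s}{sq^z}\cdot\frac1{e^{u+v\,\mathrm{wt}(h)}-1}. \tag{4}$$

*(a) On every random input whose expected fraction of zero symbols is $s$, Construction 1 with (4) gives each share sparsity $s_d$ and has leakage at most $L^\star$.*

*(b) Suppose the events $\{a_j=0\}$ are independent and have probability $s$. Then every value-hiding polynomial encoder whose shares have average sparsity at least $s_d$ satisfies $I(\mathbf A;\mathbf F_{\mathcal Z})\ge NL^\star$ for every coalition $\mathcal Z$.*

The theorem assumes nothing about the non-zero values. Part (b) allows pads that are correlated across positions and shares of unequal sparsity. For i.i.d. entries that are zero with probability $s_{\mathbf A}$, the theorem applies with $s=s_{\mathbf A}^\kappa$.

For the worst-case measure, we use

$$P(h)=p\,\mathbb 1[h=0]+(1-p)q^{-z}. \tag{5}$$

This amounts to applying Mangat's randomized response [13] to the zero pattern and padding the reported positions uniformly. The main content of the next theorem is the converse. We call a random input *$s$-sparse* if $\mathbb E\|\mathbf A\|_0\le(1-s)N$. For $t=z+1$, this means that its sparsity is at least $s$.

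**Theorem 2** (One-sided privacy). *Let $\frac1q<s_d\le s<1$, and put*

$$p=\frac{qs_d-1}{(q-1)s},\qquad \varepsilon^\star=-\log(1-p).$$

*(a) Construction 1 with (5) is value-hiding and $\varepsilon^\star$-private. Each share has sparsity at least $s_d$ on every $s$-sparse input.*

*(b) If a linearly decodable $\varepsilon$-private encoder has a share with sparsity at least $s_d$ on every $s$-sparse input, then $\varepsilon\ge\varepsilon^\star$. For $t=z+1$, it suffices that some share has sparsity at least $s_d$ on the standard input of sparsity $s$.*

Under this measure, hiding the values perfectly therefore costs nothing.

The converse also applies to the multiplication problem itself. In a *linear protocol with recovery threshold $\tau\le n$*, the inputs $\mathbf A$ and $\mathbf B$ are encoded with independent randomness into shares $\mathbf F_i$ and $\mathbf G_i$ of the same dimensions as $\mathbf A$ and $\mathbf B$. For each set of $\tau$ workers, a fixed linear map must always recover $\mathbf{AB}$ from their products $\mathbf F_i\mathbf G_i$. The encoders are otherwise arbitrary.

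**Corollary 1.** *Consider a linear protocol whose encoders are $\varepsilon_{\mathbf A}$-private and $\varepsilon_{\mathbf B}$-private against $z$ workers. Then $\tau\ge2z+1$. If $\tau=2z+1$, both encoders are linearly decodable with $t=z+1$, so Theorem 2(b) applies to each. For $n\ge2z+1$, Construction 1 with (5) attains this threshold and both privacy bounds.*

Finally, we relate Theorem 1 to the problem in which values may leak. For $t=2$, Construction 1 belongs to the family optimized in [8], so the leakage obtained there is at most $L^\star$. The next result limits how much can be gained by giving up value hiding.

**Proposition 1.** *Let $t=z+1$ and $\frac1q<s_d<s<1$. Put $\rho=1-s$, $\delta=1-s_d$, $\theta=\frac n{n-z}$, $M=\binom nz$, and*

$$L_\infty=H_b(\rho)-\delta H_b(\rho/\delta),\qquad \Lambda=\Big(\frac{\delta}{\delta-\rho}\Big)^{\theta}e^{\theta(\theta-1)}.$$

*Then $L^\star\le L_\infty$. On the standard input, every polynomial encoder whose shares have average sparsity at least $s_d$ has leakage at least $L_\infty-\Delta$, where*

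$$\Delta=\frac{\rho\Lambda}{q-1}\Big(e^\theta+(n-z)\big((q/\delta)^{1/(M-1)}-1\big)\Big).$$

The proof is in Appendix B. For $q=5081$, $n=5$, $z=2$, $s=0.95$ and $s_d=0.9$, we get $L_\infty\approx0.1292$ and $\Delta<0.0012$. In this case, the encoder of Theorem 1 is within $1\%$ of the best polynomial encoder of any kind.

## V. Analysis of the Trade-off between Sparsity, Privacy and Collusion

We use standard properties of mutual information [16]. In particular, for every conditional distribution $Q$,

$$H(S\mid Y)\le\mathbb E[-\log Q(S\mid Y)], \tag{6}$$

with equality when $Q$ is the true posterior.

*Proof of Theorem 1.* We first solve (3). The function $x\mapsto-\log(1-e^{-x})$ is positive and strictly convex for $x>0$. Since $b_0=1$ and $b_w>0$ for some $w>0$, the function $\Phi$ is strictly convex on $\{u>0,\ v\ge0\}$. As $s,\mu>0$, it tends to infinity when $u\to0$ or $u+v\to\infty$. It therefore has a unique minimizer.

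On the boundary $v=0$, the minimum is at $e^{-u}=s$. Using $\sum_w wb_w=q^zn(1-1/q)$, we find at this point

$$\partial_v\Phi=\mu-sn(1-1/q)=n(1/q-s_d)<0.$$

The minimizer is thus interior and is the only stationary point. The stationarity conditions are exactly (3). They say that (4) sums to one and that $s\,\mathbb E_P[\mathrm{wt}(h)]=\mu$.

Fix a coalition $\mathcal Z$. Let $S_j=\mathbb 1[a_j\neq0]$, and define

$$Q(0\mid h)=e^{-u-v\,\mathrm{wt}(h)},\qquad Q(1\mid h)=1-Q(0\mid h).$$

We prove (b) first. Given $S_j=0$, we have $f_j^{\mathcal Z}=f_j$. Given $S_j=1$, Lemma 1 shows that $f_j^{\mathcal Z}$ is uniform on $\mathcal C$. Hence (6) gives

$$H(S_j\mid f_j^{\mathcal Z})\le su+v\,\mathbb E\big[\mathrm{wt}(f_j)\mathbb 1[S_j=0]\big]-\frac{1-s}{q^z}\sum_wb_w\log\big(1-e^{-u-vw}\big). \tag{7}$$

Lemma 1 also gives $\mathbb E[\mathrm{wt}(f_j)\mid S_j=1]=n(1-1/q)$. The sparsity constraint $\sum_j\mathbb E[\mathrm{wt}(f_j)]\le nN(1-s_d)$ therefore becomes

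$$\sum_j\mathbb E\big[\mathrm{wt}(f_j)\mathbb 1[S_j=0]\big]\le N\mu.$$

Summing (7) over $j$ and using the independence of the $S_j$, we obtain

$$I(\mathbf A;\mathbf F_{\mathcal Z})\ge I(S_1,\dots,S_N;\mathbf F_{\mathcal Z})\ge NH_b(s)-\sum_jH(S_j\mid f_j^{\mathcal Z})\ge NL^\star.$$

For (a), Lemma 2 gives the sparsity $\frac{1-s}q+s-\frac\mu n=s_d$. Given $\mathbf A$, the $f_j^{\mathcal Z}$ are independent outputs of one fixed channel with inputs $S_j$. Thus $I(\mathbf A;\mathbf F_{\mathcal Z})\le\sum_jI(S_j;f_j^{\mathcal Z})$. Mutual information is concave in the input distribution, so this sum is at most $N\,I(S;h)$, where $\Pr(S=0)=s$ and $h$ is the channel output. By (4),

$$\Pr(S=0\mid h)=\frac{sP(h)}{sP(h)+(1-s)q^{-z}}=Q(0\mid h).$$

Equality then holds in (6), and the computation in (7) gives $H(S\mid h)=\Phi(u,v)$. Hence $I(S;h)=L^\star$. ∎

The converse in Theorem 2 examines one entry of one share through two coalitions. The first holds that share. The second does not, but it can compute the difference between that entry and a linear function of the input.

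*Proof of Theorem 2.* Note that $0<p<1$. For (a), the expected fraction $s'$ of zero symbols of an $s$-sparse input is at least $s$. By Lemma 2, values are hidden and each share has sparsity

$$\frac1q+s'p\Big(1-\frac1q\Big)\ge s_d.$$

Setting one entry to zero changes the distribution of the view only if a non-zero symbol $a_j$ becomes zero. In that case, the probability of each value of $f_j^{\mathcal Z}$ changes from $q^{-z}$ to at least $(1-p)q^{-z}$, and the other positions are unaffected. This proves (2) with $\varepsilon=\varepsilon^\star$.

For (b), suppose that $\varepsilon<\varepsilon^\star$ and put $K=e^\varepsilon$. Since $s_d\le s$,

$$K<\frac{(q-1)s}{(q-1)s-qs_d+1}\le\frac{(q-1)s}{1-s}. \tag{8}$$

We fix any share $i$ and construct an $s$-sparse input on which its sparsity is less than $s_d$. We treat the input and the shares as column vectors.

*Step 1: the structure of a share.* Choose disjoint sets $\mathcal Z,\mathcal J\subset[n]$ of sizes $z$ and $\kappa$ with $i\in\mathcal J$. Linear decodability gives

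$$\mathbf A=\mathbf D\mathbf F_{\mathcal J}+\mathbf D'\mathbf F_{\mathcal Z},$$

where $\mathbf D$ is a square matrix of order $\kappa N$.

We claim that $\mathbf D$ is invertible. If $\phi^\top\mathbf D=0$, then $\phi^\top\mathbf A$ is a function of $\mathbf F_{\mathcal Z}$. By (2), every view that is possible for a unit vector $e_k$ is also possible for the zero input. Hence $\phi_k=0$ for all $k$, which proves the claim.

Multiplying by $\mathbf D^{-1}$ and keeping the rows of share $i$, we get

$$\mathbf F_i=\boldsymbol\Gamma\mathbf A-\mathbf W, \tag{9}$$

where $\mathbf W$ is a function of $\mathbf F_{\mathcal Z}$ and none of the $N$ rows of $\boldsymbol\Gamma$ is zero.

*Step 2: the input.* For each row of $\boldsymbol\Gamma$, select a column in which that row is non-zero. Extend the selected columns to a set of exactly $N$ columns. Let the corresponding entries of $\mathbf A$ be independent, zero with probability $s$, and otherwise uniform on $\mathbb F_q^*$. Set all other entries to zero. This input is $s$-sparse, and for $\kappa=1$ it is the standard input.

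*Step 3: one entry of the share.* Let $X$ be any entry of $\mathbf F_i$, and let $W$ be the corresponding entry of $\mathbf W$. Let $a$ be the input entry selected for this row, and condition on all other input entries. By (9),

$$W=\gamma a+c-X$$

for constants $\gamma\ne0$ and $c$. Write $P_a$ for probability given the value $a$, and put

$$d=P_0(X\ne0),\qquad x=\frac1{q-1}\sum_{a\neq0}P_a(X=0).$$

A coalition containing $i$ observes $X$. Hence (2) gives $P_a(X\ne0)\le Kd$ for each $a\ne0$, and so

$$1-x\le Kd. \tag{10}$$

The coalition $\mathcal Z$ observes $W$. Hence, for each $a\neq0$,

$$P_a(X=0)=P_a(W=\gamma a+c)\le KP_0(W=\gamma a+c)=KP_0(X=-\gamma a).$$

As $a$ runs over $\mathbb F_q^*$, so does $-\gamma a$. Summing over $a$ yields

$$(q-1)x\le Kd. \tag{11}$$

Adding $q-1$ times (10) to (11) gives $d\ge\frac{q-1}{qK}$. By (11), the conditional probability that $X=0$ satisfies

$$s(1-d)+(1-s)x\le s-d\Big(s-\frac{(1-s)K}{q-1}\Big).$$

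The bracket is positive by (8). Substituting the lower bound on $d$, we see that this probability is at most

$$\frac1q+s\Big(1-\frac1q\Big)\Big(1-\frac1K\Big)<\frac1q+s\Big(1-\frac1q\Big)p=s_d.$$

This holds for every entry $X$ and every conditioning. Share $i$ therefore has sparsity less than $s_d$. ∎

The proof also shows why we use a one-sided notion. If (2) is required in both directions, then $1-d\le Kx$ as well. Together with (11), this bounds the sparsity on the input of Step 2 by $e^{2\varepsilon}/(q-1)$. Ordinary differential privacy with bounded $\varepsilon$ thus forces dense shares over large fields.

*Proof of Corollary 1.* We adapt a standard argument for multiplicative secret sharing, see [17]. Since extra answers can be ignored, we may replace $\tau$ by $\max\{\tau,z+1\}$. Let $\mathcal T$ be any set of $\tau-z$ workers, and let $\mathcal Z$ be a coalition disjoint from $\mathcal T$.

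Let $\mathbf B$ have a one in position $(k,1)$ and zeros elsewhere. By (2), there are possible encodings $(\mathbf G_i)$ of $\mathbf B$ and $(\mathbf G_i')$ of the zero matrix that agree on $\mathcal Z$. Fix them. By independence, both can occur together with any possible encoding $(\mathbf F_i)$ of any $\mathbf A$.

By linearity, the decoder of $\mathcal T\cup\mathcal Z$ maps the matrices $\mathbf F_i(\mathbf G_i-\mathbf G_i')$ to $\mathbf{AB}$. These matrices vanish for $i\in\mathcal Z$. Hence column $k$ of $\mathbf A$ is a fixed linear function of $\mathbf F_{\mathcal T}$, for every $k$. The same argument applies to the encoder of $\mathbf B$.

If $\tau\le2z$, a coalition containing $\mathcal T$ determines $\mathbf A$, which contradicts (2). If $\tau=2z+1$, both encoders are linearly decodable with $t=z+1$. The last claim follows from Theorem 2(a), because $2t-1=2z+1$. ∎

## VI. Conclusion

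We determined two sparsity–privacy trade-offs exactly for all $q>n\ge t>z\ge1$. For value-hiding polynomial encoders and i.i.d. zero positions, the optimal pads are given by two equations in the MDS weight distribution. For one-sided differential privacy with $s_d\le s$, padding a randomly enlarged support is optimal among all linearly decodable encoders of the same share size. The exact minimum mutual information for $z\ge2$ without value hiding remains open, and Proposition 1 only bounds it. Our converses also do not cover non-linear decoders, or multiplication protocols whose two encoders share randomness.

## Appendix

### A. Proof of Lemma 1

Suppose that coordinate $k$ of $a_j$ equals $a\ne0$. Let $\mathcal V=\mathcal C+\mathbb F_q\,x^{k-1}$, a space of dimension $z+1$. For each coalition, let $g_{\mathcal Z}$ be the unique polynomial in $x^{k-1}+\mathcal C$ that vanishes at the points of $\mathcal Z$.

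We first show that the differences $g_{\mathcal Z}-g_{\mathcal Z'}$ span $\mathcal C$. Since $n\ge t$, evaluation at all $n$ points is injective on $\mathcal V$. It is therefore already injective on some set $\mathcal I$ of $z+1$ points. For $i\in\mathcal I$, the non-zero polynomial $g_{\mathcal I\setminus\{i\}}$ vanishes at every point of $\mathcal I$ except the $i$-th. These $z+1$ polynomials are thus linearly independent. Their differences lie in $\mathcal C$ and span a space of dimension $z$, which must be $\mathcal C$.

Now replace the entry $a$ by $a+c$, where $c\ne-a$, and keep all other entries. The zero pattern is unchanged, so every coalition's view keeps its distribution. The polynomial $f_j$ is determined by its symbol and its values on $\mathcal Z$. Hence its new distribution is its old distribution translated by $cg_{\mathcal Z}$.

This holds for every $\mathcal Z$, so the old distribution is invariant under translation by each $c(g_{\mathcal Z}-g_{\mathcal Z'})$. The translations that preserve a distribution form a group. The admissible values of $c$ generate $\mathbb F_q$ additively, because there are $q-1>q/2$ of them. The distribution of $f_j$ is therefore invariant under all of $\mathcal C$, so its pad is uniform. ∎

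### B. Proof of Proposition 1

For the upper bound, use (5) with $p=s_d/s$ on the standard input. By Lemma 2, the sparsity is at least $s_d$. At each position, the view depends on the input only through the event that the uniform branch is used. This event has probability $\delta$ and occurs whenever the entry is non-zero. Its indicator therefore has mutual information $L_\infty$ with the entry. Theorem 1(b) now gives $L^\star\le L_\infty$.

For the lower bound, we may assume $N=1$. Indeed, the input entries are independent, so the mutual information is at least the sum of the position-wise mutual informations. Mixing the $N$ position-wise encoders preserves the average sparsity and, by convexity, does not increase their average mutual information.

Let $A$ be the input entry, $f$ its polynomial, and $S=\mathbb 1[A\neq0]$. Write $\mathbb E_1$ for expectation given $S=1$, and $\operatorname{avg}_{\mathcal Z}$ for the average over coalitions. With $\eta_{\mathcal Z}=I(A;f^{\mathcal Z}\mid S=1)$, the chain rule gives

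$$I(A;f^{\mathcal Z})=H_b(\rho)-H(S\mid f^{\mathcal Z})+\rho\,\eta_{\mathcal Z}. \tag{12}$$

Here $f^{\mathcal Z}=f-Ag_{\mathcal Z}$, where $g_{\mathcal Z}(x)=\prod_{k\in\mathcal Z}(1-x/\alpha_k)$.

Let $\nu_i(c)$ be the fraction of coalitions with $g_{\mathcal Z}(\alpha_i)=c$. Then $\nu_i(0)=z/n$. For $c\ne0$, draw the members of $\mathcal Z$ one at a time, and condition on $i\notin\mathcal Z$ and on the first $z-1$ members. The $n-z$ choices of the last member give distinct values of $g_{\mathcal Z}(\alpha_i)$, so $\nu_i(c)\le\frac{n-z}{n}\cdot\frac1{n-z}=\frac1n$. In all cases,

$$\nu_i(c)\le z/n=1-1/\theta. \tag{13}$$

*Step 1: uncertainty about the zero pattern.* Put $r=\rho/\delta$, $\lambda=-\log(1-r)$ and $\omega(\cdot)=\mathrm{wt}(\cdot)/n$. We apply (6) with

$$Q(0\mid h)=(1-\rho/q)(1-r)^{\omega(h)},\qquad Q(1\mid h)=1-Q(0\mid h).$$

A non-zero pad vanishes at no more than $z-1$ evaluation points, so $\omega(h)\ge1/\theta$. For such a pad, concavity gives $Q(1\mid h)\ge1-(1-r)^{\omega(h)}\ge r\,\omega(h)$, and we have $-\log\omega(h)\le\theta(1-\omega(h))$. Also, $Q(1\mid0)=\rho/q$. Hence, for all $h\in\mathcal C$,

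$$-\log Q(0\mid h)\le\frac{\rho}{q-1}+\lambda\,\omega(h),$$

$$-\log Q(1\mid h)\le\log\frac1r+\theta(1-\omega(h))+\mathbb 1[h=0]\log\frac q\delta.$$

The sparsity constraint gives

$$\mathbb E\big[\omega(f)\mathbb 1[S=0]\big]\le\delta-\rho+\rho\,\mathbb E_1[1-\omega(f)].$$

For $A\ne0$, let $\xi_i=f(\alpha_i)/A$, and let $\chi$ indicate that $f$ vanishes at exactly $z$ evaluation points. Then $f^{\mathcal Z}(\alpha_i)=0$ if and only if $\xi_i=g_{\mathcal Z}(\alpha_i)$. Moreover, exactly $\chi$ coalitions have $f^{\mathcal Z}=0$. Define

$$\sigma_i(c)=\lambda\mathbb 1[c=0]+\theta\nu_i(c),\qquad T=\frac1n\sum_{i=1}^n\sigma_i(\xi_i)+\frac\chi M\log\frac q\delta.$$

Since $\rho\log\frac1r+(\delta-\rho)\lambda=\delta H_b(r)$, the bounds above combine to

$$\operatorname{avg}_{\mathcal Z}H(S\mid f^{\mathcal Z})\le\delta H_b(r)+\frac\rho{q-1}+\rho\,\mathbb E_1[T]. \tag{14}$$

*Step 2: a large $T$ forces values to leak.* Put $\beta=\frac{\log(q/\delta)}{M-1}$. For $A\ne0$, define

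$$\psi_{\mathcal Z,i}(f)=\theta\,\sigma_i(\xi_i)\,\mathbb 1[f^{\mathcal Z}(\alpha_i)\ne0]+\beta\chi\,\mathbb 1[f^{\mathcal Z}\ne0].$$

By (13), the average of $\psi_{\mathcal Z,i}$ over $\mathcal Z$ and $i$ is at least $T$.

Fix $\mathcal Z$, $i$ and $h=f^{\mathcal Z}$. The polynomials consistent with this view and with $S=1$ are $h+ag_{\mathcal Z}$ for $a\in\mathbb F_q^*$. Denote the two summands of $\psi_{\mathcal Z,i}$ on these polynomials by $\psi'(a)$ and $\psi''(a)$.

If $h(\alpha_i)=0$, then $\psi'=0$. Otherwise, $\xi_i=g_{\mathcal Z}(\alpha_i)+h(\alpha_i)/a$ is injective in $a$. In both cases,

$$\sum_{a\ne0}\big(e^{\psi'(a)}-1\big)\le\sum_{c\in\mathbb F_q}\big(e^{\theta\sigma_i(c)}-1\big)\le e^{\theta(\lambda+\theta)}-1=\Lambda e^\theta-1,$$

where we used that $e^x-1$ is superadditive for $x\ge0$. By (13), we also have $e^{\psi'(a)}\le\Lambda$.

If $\psi''(a)\ne0$, then $h+ag_{\mathcal Z}$ vanishes at $z$ evaluation points, not all of which lie in $\mathcal Z$. Each of the $n-z$ points outside $\mathcal Z$ is a zero for at most one $a$. Hence $\psi''(a)\neq0$ for at most $n-z$ values of $a$. It follows that

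$$\sum_{a\ne0}\big(e^{\psi'(a)+\psi''(a)}-1\big)\le\Lambda e^\theta-1+(n-z)\Lambda(e^\beta-1)=\frac{(q-1)\Delta}\rho-1.$$

The Donsker–Varadhan inequality states that $\mathbb E_{P'}[\psi]\le D_{\mathrm{KL}}(P'\|U)+\log\mathbb E_U[e^\psi]$ for all distributions $P'$ and $U$. We take $U$ uniform on $\mathbb F_q^*$, and $P'$ the posterior of $A$ given $h$ and $S=1$. The divergence averages over $h$ to $\eta_{\mathcal Z}$, because $A$ is uniform given $S=1$. Using $\log(1+x)\le x$ and averaging over $h$, $\mathcal Z$ and $i$, we obtain

$$\mathbb E_1[T]\le\operatorname{avg}_{\mathcal Z}\eta_{\mathcal Z}+\frac\Delta\rho-\frac1{q-1}. \tag{15}$$

Combining (12), (14) and (15) gives $\operatorname{avg}_{\mathcal Z}I(A;f^{\mathcal Z})\ge L_\infty-\Delta$. The maximum over coalitions is at least this average. ∎
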